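# ACCESSIBILITY BY BILATERAL TRADE IN SEMIALGEBRAIC ECONOMIES: UNDECIDABLE WITH TWO COMMODITIES, GENERICALLY DECIDABLE WITH THREE OR MORE

Claude

*Autonomous unpublished manuscript*

Call a trade between two persons a barter if both gain strictly and all holdings stay positive. We ask which states of a pure exchange economy can be reached by finitely many barters. With two commodities the question is undecidable, already in one fixed four-person economy with monotone, non-convex, piecewise polynomial utilities of any prescribed finite smoothness. With three or more commodities and smooth semialgebraic utilities in general position, convex or not, the accessibility relation is semialgebraic, and it can be computed when the data are rational. With three or more commodities and the classical smooth convexity and boundary assumptions, every state that all persons strictly prefer to the initial one is accessible.

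## 1. Introduction

Simon and Titus (1975) close their study of optima by asking where voluntary trade can lead when preferences need not be convex. They expect no difficulty with two commodities and two persons. With three commodities they construct barriers to trade out of flat functions, and they conjecture that an optimum is always accessible when the utilities are analytic or generic. Their examples have two persons, so all trade in them is bilateral. With more persons, the trade curves that they use, like those of Smale (1976) and Schecter (1977), allow everybody to trade at once.

This paper studies accessibility when there are many persons but each trade still involves only two. There is a sharp division between two commodities and three, and *two* is the wild case. With three or more commodities and semialgebraic utilities in general position, a finite system of polynomial inequalities describes all that such trade can achieve (Theorem 3). With two commodities, four persons with piecewise polynomial utilities can simulate a universal computer, and no algorithm decides whether a given Pareto improvement can be realized (Theorem 4).

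The classical work on bilateral trade asks whether it leads to *some* optimum, usually in the limit and with the help of money or a broker. See Rader (1968), Feldman (1973), Madden (1975), Goldman and Starr (1982), and Deride, Jofré and Rockafellar (2023). Ostroy and Starr (1974) execute a prescribed allocation by pairwise trades, but do not require each trade to raise utility. For indivisible goods the state space is finite, and Dunne and Chevaleyre (2008) show that reachability by restricted individually rational deals is PSPACE-complete. We know of no earlier undecidability theorem, or general decision procedure, for bilateral trade in divisible goods.

Section 2 fixes the model. Section 3 shows that barter realizes all small strict improvements wherever the marginal valuations span three dimensions. Section 4 makes this global for classical convex economies with at least three commodities. Section 5 proves a result on monotone paths, which section 6 uses to treat non-convex economies. Sections 7 and 8 construct and analyze the two-commodity economy, and depend only on section 2.

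For o-minimal structures we refer to van den Dries (1998) and van den Dries and Miller (1996). For their use in economics see Blume and Zame (1992), and for algorithms see Basu, Pollack and Roy (2006).

## 2. Economies and barter

There are $p\geq2$ persons and $c\geq2$ commodities. Let $\mathbf R_+$ be the positive reals and $\omega\in\mathbf R^c_+$ the total resources. The state space is

$$\Omega=\{x=(x^1,\dots,x^p)\in(\mathbf R_+^c)^p\mid x^1+\dots+x^p=\omega\},$$

the interior of the one used by Simon and Titus. Person $k$ has utility $u_k(x)=\bar u_k(x^k)$, where $\bar u_k$ is $C^1$ without critical points on the box $0<x^k<\omega$. Put $u=(u_1,\dots,u_p)$ and $\pi_k=\mathrm D\bar u_k(x^k)$. Write $x\ll y$ if $u_k(x)<u_k(y)$ for all $k$.

**Definition.** A *barter* is a change of state, of any size, in which exactly two holdings change and both owners gain strictly. The state $y$ is *accessible* from $x$, written $x\to y$, if a finite, possibly empty, sequence of barters in $\Omega$ leads from $x$ to $y$.

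The holdings $x_S$ of a coalition $S$ form a *division* of their sum. A division or a state is *regular* if the $\pi_k$ of the persons concerned span a space of dimension at least three. For $c\geq3$, an economy is in *general position* if it satisfies:

(G) For any three persons and any positive bundle $b\leq\omega$, the regular divisions of $b$ among them are dense in the set of all divisions of $b$.

*Definable* means definable in a fixed o-minimal expansion of the real field. This covers semialgebraic utilities, utilities analytic on a neighborhood of the closed box, and Cobb–Douglas and CES utilities. We use $C^1$ cell decomposition, the dimension formula for fibers, the inequality $\dim(\overline X\setminus X)<\dim X$, and the uniform definability of connected components in a definable family.

**Remark.** Condition (G) is generic. Let $c\geq3$, start with any definable utilities, and add to each a polynomial of degree at most $r=3c+2$. If (G) fails for three persons, they have $r$ non-regular divisions in arithmetic progression with step $\varepsilon(e,e,-2e)$, where $e=(1,\dots,1)$ and $\varepsilon>0$. Such progressions depend on $3c+1$ parameters. For a fixed progression, interpolation lets the $3r$ differentials take arbitrary values, so the offending polynomials have codimension at least $r$. Hence (G) holds outside a definable set of polynomials of positive codimension.

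## 3. First-order theory: Barter near a regular state

The results of this section also apply to any coalition, regarded as an economy.

**Theorem 1.** *A regular state $x_0$ has a neighborhood $U$ such that $x\to y$ whenever $x,y\in U$ and $x\ll y$. No pair needs to trade more than once.*

*Proof.* The $\pi_k$ at $x_0$ are not all parallel, so $\mathrm Du(x_0)$ is onto [Simon and Titus (1975, Theorem 1)]. Call a pair $kl$ *active* if $\pi_k,\pi_l$ are independent. Let $N_{kl}$ be the space of transfers between $k$ and $l$ of a vector in $\ker\pi_k\cap\ker\pi_l$. We claim that

$$\sum_{kl\text{ active}}N_{kl}=\ker\mathrm Du(x_0).\tag{1}$$

Let a linear form $(\psi_1,\dots,\psi_p)$ vanish on the left side. Then the lines $L_k=\psi_k+\mathbf R\pi_k$ meet whenever they are not parallel. Three of them have independent directions, so these three have a common point $\psi$. If some $L_k$ missed $\psi$, the plane spanned by $L_k$ and $\psi$ would contain all three, which is impossible. Thus $\psi_k=\psi+\lambda_k\pi_k$ for every $k$, and the form vanishes on $\ker \mathrm Du(x_0)$. This proves (1).

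For each active pair, complete $\pi_k,\pi_l$ to a basis by $c-2$ linear forms. Near $x_0$, a small transfer between $k$ and $l$ is determined in a $C^1$ manner by the state, the two gains in utility, and the values of these forms on the transfer.

Let the active pairs trade once each, in a fixed order, starting from $x$. Give person $k$ a total gain $g_k$, divided equally among the active pairs containing $k$. The result is a $C^1$ mapping $\Psi(x,g,s)$, where $s$ lists the remaining parameters, and $u(\Psi)=u(x)+g$. By (1), the $s$-derivative of $\Psi$ at $(x_0,0,0)$ has image $\ker\mathrm Du(x_0)$.

Choose a linear map $L$ such that $(u,L)$ is a chart at $x_0$. For $x,y$ near $x_0$, the implicit function theorem gives a small $s$ with $L\Psi(x,u(y)-u(x),s)=Ly$. Then $\Psi=y$. If $x\ll y$, every trade is a barter. ∎

**Corollary 1.** *If $x\ll y$, and a continuous path of regular states leads from $x$ to $y$ with every $u_k$ non-decreasing, then $x\to y$.*

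*Proof.* Let $\gamma:[0,1]\to\Omega$ be the path. Along it, $\mathrm Du$ has a continuous right inverse. For small $\varepsilon>0$, the implicit function theorem therefore gives a nearby regular path $\tilde\gamma$ with the same endpoints and

$$u(\tilde\gamma(t))=(1-\varepsilon)u(\gamma(t))+\varepsilon[(1-t)u(x)+tu(y)].$$

Every utility increases strictly on $\tilde\gamma$. Subdivide it finely and apply Theorem 1. ∎

## 4. Convex economies

Call an economy *classical* if it satisfies the usual assumptions of Debreu (1972). That is, each $\bar u_k$ is $C^2$ on $\mathbf R^c_+$ with positive partial derivatives, $\mathrm D^2\bar u_k$ is negative definite on $\ker\mathrm D\bar u_k$, and the sets $\{\bar u_k\geq\bar u_k(z)\}$ are closed in $\mathbf R^c$. The Pareto optima then form the set $\theta$ on which all $\pi_k$ are parallel.

**Theorem 2.** *In a classical economy with $c\geq3$, $x\ll y$ implies $x\to y$.*

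*Proof.* The case $p=2$ is trivial, so let $p\geq3$. Write $x\Rightarrow y$ if, for each neighborhood $V$ of $y$, some state of $V$ is accessible from every state sufficiently near $x$. This relation is transitive.

It holds if $x$ and $y$ differ by a *neutral* transfer between $k$ and $l$, meaning one that leaves both indifferent, and $\pi_k,\pi_l$ are independent at $y$. Indeed, a nearby transfer then benefits both. By Theorem 1, every regular state has a neighborhood $U$ such that

$$x,y\in U,\quad u(x)\leq u(y)\quad\text{imply}\quad x\Rightarrow y.\tag{2}$$

We extend (2) to any non-regular $x_0\notin\theta$. The $\pi_k$ at $x_0$ span a plane and lie in a half-plane. Take $k,l$ with adjacent distinct directions, and any third person $m$. Then $\pi_m=\alpha\pi_k+\beta\pi_l$ with $\alpha\beta\leq0$.

Since $c\geq3$, there is a non-zero $v\in\ker\pi_k\cap\ker\pi_l$, and a curve $tv+o(t)$ of neutral transfers from $l$ to $k$. If the three differentials remained dependent along this curve, we would have $\pi_m=\alpha(t)\pi_k(t)+\beta(t)\pi_l(t)$ with continuous coefficients. Evaluating on $v$, dividing by $t$ and letting $t\to0$ gives

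$$\alpha\,\mathrm D^2\bar u_k(v,v)=\beta\,\mathrm D^2\bar u_l(v,v).$$

This is impossible: both second derivatives are negative, $\alpha\beta\leq0$, and $(\alpha,\beta)\neq0$. So a small neutral transfer makes $x_0$ regular. By the implicit function theorem it extends to neutral transfers depending continuously on the states near $x_0$. These give $\Rightarrow$ in both directions, and (2) follows near $x_0$.

Now let $x\ll y$. Any two persons can make a small transfer from which both lose. This is a first-order fact if their differentials are independent, and otherwise a vector in the common kernel will do. Starting from $y$, let person 1 make such a transfer with each other person in turn. We obtain $y'$ with $x\ll y'\ll y$. From any state near $y'$, person 1 can bring the others to their holdings in $y$ in the reverse order, and these trades are barters by continuity. So it suffices to prove $x\Rightarrow y'$.

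Let $q$ lie on the segment from $u(x)$ to $u(y')$. Write bundles as $z+\tau e$ with $z\perp e$, and put $\omega=z_\omega+\tau_\omega e$. The indifference surface $\bar u_k=q_k$ is the graph $\tau=f_k(z)$ of a finite convex function on $e^\perp$. This function is coercive because the surface lies in the positive orthant. Hence $u^{-1}(q)$ is homeomorphic to

$$\Big\{(z^k)\ \Big|\ \sum z^k=z_\omega,\ \sum f_k(z^k)=\tau_\omega\Big\}.$$

This is a level set of a coercive convex function in dimension $(p-1)(c-1)\geq2$. The level exceeds the minimum, since $q_k<u_k(y)$ for all $k$. So the fiber is a sphere, and in particular is non-empty and connected. It misses $\theta$ because $y$ dominates it.

By (2), any two points of one such fiber are related by $\Rightarrow$. Since $u$ is open off $\theta$, (2) also relates the fibers over nearby points of the segment, in increasing order. Compactness of the segment gives $x\Rightarrow y'$. ∎

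**Corollary 2.** *In a classical economy with $c\geq3$, every competitive allocation is accessible from the initial endowment.*

*Proof.* By strict convexity, everyone whose holding changes gains strictly. Apply Theorem 2 to these persons. ∎

**Remark.** Theorem 2 fails for $c=2$. Give three persons the utility $\log z+\psi(m)$, where $\psi$ is smooth, increasing and concave, $\psi(m)=m$ for $m\geq1$, and $\psi(0+)=-\infty$. Start with $z=(1,10,10)$ and $m=(10,10,10)$. Utilities do not fall, so every $m_k$ stays above 1. Each barter then raises a product $z_kz_l$ while keeping $z_k+z_l$ fixed, so $\max z_k$ never rises. Yet $z=(5,5,11)$, with suitable payments, is better for all three.

## 5. Monotone paths in definable sets

Without convexity we need another way to shorten long sequences of trades. Call a continuous path in $\mathbf R^n$ *monotone* if each coordinate is non-decreasing or non-increasing on it. A *coloring* is a definable map to a finite set.

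The following proposition is related to the decomposition of Kurdyka (1992) into pieces whose points are joined by short paths. It is also related to the monotone cell decompositions that Basu, Gabrielov and Vorobjov (2015) obtain in dimension at most two. Our paths are allowed to leave their piece.

**Proposition 1.** *Let $X_s\subset\mathbf R^n$ be a definable family of closed sets. The set $\{(s,x)\mid x\in X_s\}$ has a coloring such that any two points of one $X_s$ with the same color are joined by a monotone path in $X_s$.*

*Proof.* Apply $t\mapsto t/\sqrt{1+t^2}$ to each coordinate and take closures. A monotone path between points of the open cube stays in that cube, so we may assume the $X_s$ compact.

We use induction on $d=\max\dim X_s$, for all families at once. For $d=0$ the fibers have bounded cardinality, and we color their points by lexicographic rank. Let $d\geq1$. All decompositions below are made in the total space with the parameters first, and we suppress $s$.

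*Step 1.* Decompose $X$ into $C^1$ cells and give different cells disjoint sets of colors. Whenever a cell of dimension less than $d$ arises, apply the induction hypothesis to its closure. After refinement, it remains to treat a $d$-cell $C$ on which every $d\times d$ Jacobian minor of the coordinate functions, in the standard chart of the cell, has constant sign.

Each coordinate is then constant on $C$ or has no critical point there. Discard the constant ones. For each set $J$ of $d-1$ indices, the $\mathrm dx_j$, $j\in J$, are dependent everywhere or nowhere on $C$. In the second case their common kernel is spanned by a continuous vector field $V_J$ whose components are minors, and so have constant signs.

*Step 2.* The slices $\overline C\cap\{x_i=t\}$ have dimension less than $d$. Color them by induction, with $t$ as a further parameter. Decompose $C$ into cells on which the slice colors, one for each $i$, are constant. Let $C'$ be one of these cells of dimension $d$. It is open in $C$, and:

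$(*)$ If $a\in\overline{C'}$ and $b\in C'$ have $a_i=b_i$ for some $i$, they are joined by a monotone path in $\overline C$.

For $a\in C'$ this holds by construction. Otherwise take $a^\nu\to a$ in $C'$. Since $x_i$ is an open map on $C'$, there are $b^\nu\to b$ in $C'$ with $b_i^\nu=a_i^\nu$. The monotone paths from $a^\nu$ to $b^\nu$ have bounded length, and the Arzelà–Ascoli theorem gives a monotone limit.

*Step 3.* For each $\sigma\in\{\pm1\}^n$, choose if possible a field $V=\pm V_J$ with $\sigma_iV_i\geq0$ for all $i$. From $a\in C'$, follow the component of $C'\cap\{x_J=a_J\}$ in the direction $V$. This arc is bounded and monotone, so it converges to a point $m_\sigma(a)$ of $\partial C'=\overline{C'}\setminus C'$. The map $m_\sigma$ is definable.

The set $\partial C'$ is compact of dimension less than $d$. Color it by induction, and give $a\in C'$ the list of the colors of the points $m_\sigma(a)$.

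*Step 4.* Let $a,b\in C'$ have the same list. By $(*)$ we may assume that they have no coordinate in common. After reflections, $a_i<b_i$ for all $i$.

We first show that a field was chosen for $\sigma=(1,\dots,1)$. This is clear if $d=1$. If $d\geq2$, then $C'\times C'$ minus the diagonal is connected. Move within it from $(a,b)$ toward $(b,a)$ until a strict inequality first fails. This gives distinct points $a'\leq b'$ of $C'$ with a common coordinate. By $(*)$ a monotone path joins them, and it begins in $C$ because $C$ is open in $\overline C$. Parametrized by length, it has a non-zero tangent vector $v\geq0$ at some point $x$ of $C$. The pointed cone $\{v\in T_xC\mid v\geq0\}$ therefore has an extreme ray, and this ray is spanned by some $\pm V_J$.

Write $m=m_\sigma$ and follow the non-decreasing arc from $a$ to $m(a)$. If some coordinate reaches its value at $b$, stop at the first such point and finish by $(*)$. Otherwise $m(a)<b\leq m(b)$. The points $m(a)$ and $m(b)$ have the same color, so a monotone path in $\partial C'$ joins them, and it is non-decreasing. Follow it until some coordinate first reaches its value at $b$, and again finish by $(*)$. In both cases the whole path is non-decreasing. ∎

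## 6. Accessibility with three or more commodities

**Theorem 3.** *Let $c\geq3$, and suppose that the utilities are definable and satisfy (G). Then $\{(x,y)\mid x\to y\}$ is definable. If the utilities are semialgebraic and they and $\omega$ are given by rational data, a quantifier-free formula for this set can be computed from the data.*

*Proof.* For a coalition $S$ of at least three persons, let $W_b$ be the set of regular divisions of $b$. It is open in the affine space $\sum_{S}x^k=b$. Let $\rho$ be the distance to its complement in that space. The sets

$$X_b=\{(x_S,\ (\bar u_k(x^k))_{k\in S},\ 1/\rho(x_S))\mid x_S\in W_b\}$$

form a definable family of closed sets. Color them by Proposition 1, and give the non-regular divisions one further color. The color of a state is the list of the colors of all its $x_S$. Let $N$ be the number of such lists.

An *elementary step* is either a barter, or a redivision within a coalition of at least three persons in which all members gain strictly and the old and new divisions are regular and of the same color. This is a definable relation. By Proposition 1 and Corollary 1, every elementary step can be carried out by barters. It suffices to show that $x\to y$ can always be achieved by a bounded number of elementary steps.

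Let $x=x_0,\dots,x_T=y$ be a sequence of barters, made by pairs $e_1,\dots,e_T$. Let $\mathcal P_t$ be the partition of the persons into components of the graph with edges $e_1,\dots,e_t$. Let $\mathcal F_t$ be the corresponding partition for $e_{t+1},\dots,e_T$.

The sequences of barters with these pairs and these endpoints form an open subset of an affine space. Suppose that $k$ and $l$ lie in one block of $\mathcal P_t$ and in one block of $\mathcal F_t$. We can add a small flow of goods from $k$ to $l$ along a chain of earlier pairs, and return it along a chain of later pairs. The endpoints do not change, and $x_t$ changes by an arbitrary small transfer between $k$ and $l$.

By (G), for three persons who share a block of both partitions at time $t$, regularity of their division in $x_t$ is thus an open and dense condition on the sequence. There are finitely many such conditions, and we may assume that all of them hold.

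Label $x_t$ by its color together with $(\mathcal P_t,\mathcal F_t)$. Each partition changes at most $p-1$ times, so at most $2pN$ labels occur. Suppose that $x_s$ and $x_t$, with $s<t$, have the same label. Let $S$ be a component, other than a singleton, of the graph with edges $e_{s+1},\dots,e_t$. Its total holding is the same at both times, and all its members have gained.

If $|S|=2$, its whole change is one barter. If $|S|\geq3$, then $S$ lies in a block of $\mathcal P_t=\mathcal P_s$ and in a block of $\mathcal F_s=\mathcal F_t$. Its two divisions are therefore regular, and they have the same color. So at most $p/2$ elementary steps lead from $x_s$ to $x_t$.

Pass in this way from $x_0$ to the last state with the same label, make the next barter, and repeat. No label is used twice, so at most $2p^2N$ elementary steps reach $y$.

Every construction here and in Proposition 1 is a first-order definition, a cell decomposition, or a decomposition into connected components. For semialgebraic sets over the rationals these operations, and quantifier elimination, are effective [Basu, Pollack and Roy (2006)]. This gives the last assertion. ∎

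## 7. Two commodities: An economy that computes

**Theorem 4.** *For every integer $r\geq1$ there is an economy with four persons and two commodities such that:*

*(1) Its utilities are quasi-linear, $C^r$, and piecewise polynomial with finitely many pieces and rational data. They have positive partial derivatives, and two of them are linear.*

*(2) There are a rational state $y$ and a computable sequence of rational states $x(n)\ll y$ for which $\{n\mid x(n)\to y\}$ is not recursive.*

This section constructs the economy, and the next proves the theorem. All constants are chosen rational.

The simulation of machines by piecewise affine maps of the plane is due to Moore (1990) and Koiran, Cosnard and Garzon (1994). Two further difficulties arise here. Any pair may trade at any time. Also, barters form an open set, so the traders can always introduce errors into the computation. We arrange that errors use up gains from trade, and that $y$ can be reached only if very little has been used up.

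### The machine

We use a theorem of Conway (1987). Given a finite list of positive fractions, repeatedly multiply a positive integer $n$ by the first fraction that gives an integer, and stop if there is none. *For a suitable list, the set $H$ of integers from which this process stops is not recursive.*

Multiplying all the fractions by a large prime that divides no denominator does not change $H$. So we may assume that they exceed 1. Let $Q$ be a common denominator. The fraction used depends only on the residue $i$ of $n$ modulo $Q$. Call it $r_i$, and put $r_i=1$ if $i$ is a stopping residue.

Our machine has *modes* $I,I_0,\dots,I_{Q-1},F$ and two real counters $\mu,\nu$. For a *tolerance* $0<\tau\leq1/3$, its instructions are:

| From | To | Test | Added to $(\mu,\nu)$ |
|---|---|---|---|
| $I$ | $I$ | $\mu>Q-\tau$ | $(-Q,\ Q)$ |
| $I$ | $I_i$ | $i-\tau<\mu<i+\tau$ | $((r_i-1)i,\ 0)$ |
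| $I_i$ | $I_i$ | $\nu>Q-\tau$ | $(r_iQ,\ -Q)$ |
| $I_i$ | $F$ if $i$ is stopping, otherwise $I$ | $\nu<\tau$ | $(0,\ 0)$ |

Each instruction also tests $\mu,\nu>-\tau$. At most one instruction applies to any configuration, none applies in mode $F$, and $\mu+\nu$ never decreases. Started at $(I,n,0)$, the machine follows Conway's process, whatever the tolerance. It reaches $F$ exactly when $n\in H$, and then its counters are $(n',0)$ with $n'\geq n$.

The next observation is due to Post (1947).

**Lemma 1.** *If a configuration is connected to one in mode $F$ by instructions used forward or backward, then its forward run ends at that configuration.*

*Proof.* Use induction on the length of the connection. The property passes to a predecessor trivially. It passes to a successor because the successor is unique and mode $F$ has none. ∎

Code the counters by the *datum* $(a,b)=(16^{-\mu},16^{-\nu})$. With tolerance $1/4$, each instruction tests membership in an open rectangle $\Delta$ and applies a positive diagonal matrix $T$. Both $\Delta$ and $T\Delta$ lie in $(0,2)^2$. The product $ab$ never increases.

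### The circuit

Work in a plane with coordinates $(\xi,\eta)$, and call the line $\eta=0$ the *wall*. A *horizontal map* has the form

$$(\xi,\eta)\mapsto(\lambda\xi+\alpha\eta+\kappa,\ \eta),\qquad\lambda>0.$$

Vertical maps are defined by exchanging the coordinates. Every orientation-preserving affine bijection is a product of such maps.

We draw the machine in $\eta\leq0$ with horizontal and vertical segments, which may cross. A point near an end of a segment is described by its *offset* from that end. Each segment carries a map of its own kind, from offsets at one end to offsets at the other.

Each mode is a row of points below the wall, called *ports*, joined by segments that carry the identity. At a port, the datum $(a,b)$ is represented by the offset $\phi(a,b)=(-a,b)$. Each instruction is a *wire*, a path of alternately vertical and horizontal segments from a port of its first mode to a port of its second. An *exit wire* joins a port of $F$ to the origin. Each port serves one end of one wire. We require:

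(C1) The wire of an instruction carries $\phi(a,b)$ to $\phi(T(a,b))$.

(C2) For each of the four affine inequalities $g>0$ defining $\Delta$, this wire has a segment on the wall. On reaching it, $\phi(a,b)$ has become an offset with second coordinate $-g(a,b)$.

(C3) The exit wire carries $\phi(a,b)$ to $(-a,2b-2)$. The drawing meets the wall only in the segments of (C2) and at the origin, which lies to their left.

(C4) No end of a segment lies on another segment, except at the prescribed joints.

To meet these requirements, complete each $-g$ to an affine chart with the orientation of $\phi$. Factor the successive changes of chart into horizontal and vertical maps, inserting identities as needed. Give each vertical segment its own column. Give each mode, and each horizontal segment of a wire off the wall, its own row. Use adjacent columns for the two ends of each wall segment.

Now cut every segment into two *edges*, and mark one interior point on each edge. Choose all these new points off the other segments. The ends of the edges and the marked points are the *nodes*. Thus a horizontal edge contains exactly three nodes, $A,C,B$ from left to right.

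We describe horizontal edges only, since vertical ones are symmetric. We want the map from $A$ to $B$ to preserve $\eta$ and to have the special form

$$\ell\mapsto\lambda\ell+\kappa,\qquad\ell=\xi-N\eta,\tag{3}$$

where $N$ is large and depends on the edge. The horizontal map with coefficients $\lambda,\alpha,\kappa$ is a product of two maps of this form, with multipliers $\lambda/(\lambda+1)$ and then $\lambda+1$, provided $N_1-\lambda N_2=\alpha$. So every $N$ can be taken as large as we please. Take it so large that the strip $\ell(A)\leq\ell\leq\ell(B)$ contains no node except $A,C,B$.

Let the map from $A$ to $C$ preserve $\eta$ and send $\ell$ to $-\ell$. An *edge move* passes from one node of an edge to another, transforming the offset by these maps and their inverses.

Choose $\beta$ larger than the norm of every offset obtained by taking a datum in $[-4,4]^2$ at a port and carrying it by edge moves no farther than the next port. The *disc* of a node has radius $\beta$ and is centered at the node. Choose $\rho$ so that, for every edge, $|\ell|$ and $|\ell-\kappa|/\lambda$ are less than $\rho/4$ on offsets of norm at most $\beta$.

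Finally, dilate the drawing about the origin by a large factor, leaving the maps of offsets and the numbers $\beta,\rho$ unchanged. The discs are then far apart, and those of nodes off the wall are far below it. Choose $R\geq8$ so that all discs lie within $R/4$ of the origin.

For each edge, define a piecewise linear function $h(t)$ as follows. It follows $t-\ell(A)$ from the value $-2\rho$ up to $\rho$, and is then constant. Next it follows $\ell(C)-t$ from $\rho$ down to $-\rho$, and is again constant. Last it follows $(t-\ell(B)-\kappa)/\lambda$ from $-\rho$ up to $2\rho$.

If the dilation is large enough, these pieces occur in the stated order, and the strip where $\ell$ lies in the domain of $h$ is far from every disc except those of $A,C,B$. Each value in $(-\rho/2,\rho/2)$ is taken exactly three times. Passing among the three solutions gives precisely the edge moves.

### The utilities

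Call the commodities the *good* $z$ and *money* $m$, and put

$$\bar u_k(z,m)=m+Mz+v_k(z).$$

The $v_k'$ will be bounded, and $M$ is larger than their bound. Represent a holding $z_k$ by the point

$$P_k=\tfrac12\big(z_k+v_k(z_k),\ z_k-v_k(z_k)\big).$$

Choosing $v_k$ amounts to choosing the curve on which $P_k$ moves. This can be any curve that is a graph over the coordinate $z=\xi+\eta$.

A transfer of the good between $k$ and $l$ changes $P_k+P_l$ by $d(1,-1)$, where $2d$ is the change in $u_k+u_l$. We call $d$ its *gain*. Apart from positivity of the holdings, a payment of money makes the transfer a barter exactly when $d>0$.

Take $v_1(z)=z$ and $v_2(z)=-z$, so that $P_1=(z_1,0)$ and $P_2=(0,z_2)$. For the other two persons write

$$P_3=P,\quad P\in\Gamma;\qquad P_4=O-P',\quad P'\in\Gamma'.$$

The curve $\Gamma'$ will end at the point $O$, which corresponds to $z_4=0$.

To construct $\Gamma$ and $\Gamma'$, choose a point $O_e$ for each edge $e$, and a last point $O$, very far apart along the positive diagonal. For a horizontal edge, $\Gamma$ contains the *horizontal fold*

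$$O_e+(t+N\varepsilon h(t),\ \varepsilon h(t)).$$

Here $\varepsilon>0$ is so small that $\xi$ and $\xi+\eta$ have positive derivatives in $t$. The curve $\Gamma'$ contains a segment through $O_e$ with direction $(N,1)$, whose range of $z$ extends that of the fold by $R$ on both sides. For vertical edges exchange the coordinates.

Near $O$, the curve $\Gamma'$ ends with the segment $O-s(1,1)$, $0<s\leq2$. The curve $\Gamma$ contains the *exit arc*

$$O+(t-\gamma t^3,\ \gamma t^3),\qquad-2R\leq t\leq R,\qquad\gamma=(2R)^{-3}.$$

After this arc, $\Gamma$ runs straight to $O+(R+1,-1/16)$, then in the direction $(-1,2)$ for a rise of $1/8$, and then in the direction $(1,1)$ forever. Let $E$ be the midpoint of the piece with direction $(-1,2)$. It is at the same height as $O$. Let $\Gamma^*$ be the part of $\Gamma$ from the point $t=-R$ of the exit arc onward.

Complete both curves by segments and rays of positive slope. Round each corner within a very small neighborhood, so that $v_3$ and $v_4$ are $C^r$ and piecewise polynomial. Keep $\mathrm d\xi/\mathrm dz$ positive at every corner where it is positive on both sides, and do the same for $\mathrm d\eta/\mathrm dz$.

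Let $U$ exceed all values of $Mz+v_k(z)$ for $0\leq z\leq O_1+O_2+2R$. Choose the total resources so that a state with $\sum u_k=4U+2D$ satisfies

$$\sum P_k=O+(2R,0)+D(1,-1).$$

Our initial states give everyone the utility $U$. So money holdings stay positive automatically, and $D$ is the sum of the gains made so far. With $w=P-P'$, we have

$$z_1=2R+D-w_1,\qquad z_2=-D-w_2.\tag{4}$$

The point $w$ will travel through the circuit. The tests are enforced by the condition $z_2>0$.

## 8. Two commodities: Undecidability

Below, $K$ denotes constants that depend only on the economy.

**Lemma 2.** *Suppose that $w$ lies in a disc and $P\notin\Gamma^*$.*

*(1) A barter with sufficiently small gain $d$ leaves $w$ within $Kd$ of its old position or of the result of an edge move.*

*(2) Any edge move can be performed by two barters, with arbitrarily small gains and error, provided $w_2<-D$ at its end.*

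*Proof.* (1) A barter between 1 and 2 leaves $w$ fixed. A barter between 3 and 4 changes $w$ by $d(1,-1)$, however far $P$ and $P'$ move.

A barter with person 1 lowers the partner's coordinate $\eta$ by exactly $d$. A barter with person 2 raises the partner's $\xi$ by exactly $d$. The slopes of $\Gamma'$ lie in a compact subset of $(0,\infty)$, so person 4 moves by at most $Kd$ in such a trade.

It remains to treat the pair 1, 3. The pair 2, 3 is similar, with the coordinates exchanged. Suppose first that $P$ is not on a horizontal fold. Then the values of $\eta$ close to that of $P$ are taken only once on $\Gamma$, with derivative bounded below. So $P$ moves by at most $Kd$.

Suppose next that $P$ is on the horizontal fold of $e$, with parameter $t$. Since $|w_1+w_2|\leq R/2$, the point $P'$ lies on the segment through $O_e$. Hence $\ell(w)=t$, and $w$ is in the disc of a node of $e$, where $|h(t)|<\rho/4$. The new parameter solves $h(t')=h(t)-d/\varepsilon$. It is therefore within $Kd$ of one of the three solutions of $h(t')=h(t)$, as claimed.

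(2) Let 3 and 4 trade with gain $d$, so that $w$ becomes $w'=w+d(1,-1)$. Choose $P$ on the fold of the edge with parameter $\ell(w')$, and $P'=P-w'$, which lies on the corresponding segment. Then let 3 trade with person 1, or with person 2 if the edge is vertical, and move to the desired branch of the fold with gain $d$. By (4), holdings stay positive for small $d$. ∎

**Lemma 3.** *Suppose that $w$ lies in a disc, $D\geq0$ and $P\in\Gamma^*$. Then $w$ is in the disc of the origin, and $a^*=-w_1$ satisfies $a^*>0$ and $D<(a^*)^3$.*

*Proof.* Both coordinates of $O-P'$ are positive. If $P$ were beyond the exit arc, we would have $w_1>R/2$, which is impossible. So

$$w=(t-\gamma t^3,\ \gamma t^3)+(O-P').$$

By (4), $w_2<-D$. This forces $t<0$, $D<\gamma|t|^3$, and $O-P'=s(1,1)$ with $0<s<\gamma|t|^3<1$. Therefore $-1<w_2<0$ and

$$w_1<t+2\gamma|t|^3<t/2.$$

By (C3), only the disc of the origin contains such a point. Finally, $a^*>|t|/2$ and $8\gamma<1$ give $D<(a^*)^3$. ∎

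*Proof of Theorem 4.* Part (1) holds by construction. We first define the states in (2).

Fix a port of $I$ and an edge at that port. In the state $x(n)$, everyone has utility $U$, the point $w$ has offset $\phi(16^{-n},1)$ from the port, and $P$ is on the fold of the edge. These states are rational and computable from $n$.

Let $x^\infty$ be the allocation in which everyone has utility $U$ and $P=P'=O$. It lies on the boundary of $\Omega$, since $z_2=z_4=0$. Take a small rational $\sigma>0$. Starting from $x^\infty$, let person 3 trade with persons 1, 2 and 4 in turn, moving $P$ to

$$E+\sigma(1,-2),\qquad E+2\sigma(1,-2),\qquad E+3\sigma(1,-2).$$

The gains are $2\sigma$, $\sigma$ and $3\sigma/2$. Let the partners share each gain equally, and call the result $y$. It has $z_2=z_4=\sigma$, so it lies in $\Omega$. It satisfies $x(n)\ll y$, and its value of $D$ is $D_0=9\sigma/2$.

The economy does not depend on $\sigma$. So we may fix $D_0$ as small as we wish in terms of the constants $K$. We prove that, for all large $n$,

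$$x(n)\to y\quad\text{if and only if}\quad n\in H.$$

*Suppose that $n\in H$.* Let 3 and 4 first make a barter with a very small gain $d_1$, keeping $P$ on its fold. The datum becomes $(16^{-n}-d_1,\ 1-d_1)$. Now follow the wires of the machine's run, and then the exit wire, at first with exact edge moves and no further gain.

The original run passes each of its finitely many tests strictly. So by (C2), $z_2>0$ on all the wall segments if $d_1$ is small. By (C3), we arrive at

$$w=(-a,-2d_1),\qquad z_2=d_1>0,$$

where $a$ tends to $16^{-n'}$ as $d_1\to0$.

Persons 3 and 4 can now move $P$ to the exit arc without changing $w$. To do so, solve $t-2\gamma t^3=-a+2d_1$, and put $P'=O-s(1,1)$ with $s=\gamma|t|^3-2d_1$. This $s$ is positive for small $d_1$.

All the positivity conditions are strict. By Lemma 2(2) and continuity, the whole route can be followed by barters with arbitrarily small gains. Since $n'\geq n$, for large $n$ it ends as near $x^\infty$ as we please. Person 3 then brings persons 1, 2 and 4 in turn to their holdings in $y$. These three trades are close to those that defined $y$, so they are barters.

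*Suppose that $x(n)\to y$.* Then $D\leq D_0$ throughout. In the state $y$ we have $P\in\Gamma^*$. Stop at the first state with $P\in\Gamma^*$, and let $D^*$ be the value of $D$ there.

As long as $w$ is in a disc, Lemma 2(1) says that it makes edge moves with errors at most $Kd$. Define the *reading* to be the datum obtained by carrying the present offset back to the port last visited. Each barter changes the reading by at most $Kd$. In addition, $T$ or $T^{-1}$ is applied whenever the wire of an instruction has been crossed from end to end.

Such a crossing visits all the wall segments of the wire. By (4) and (C2), each test holds at the time of that visit. So the reading on arrival is within $KD$ of $T\Delta$ after a forward crossing, and within $KD$ of $\Delta$ after a backward one. Both sets lie in $(0,2)^2$. For small $D_0$ it follows by induction that all readings stay in $[-3,3]^2$. Hence $w$ remains in the discs up to and including the state at which we stopped.

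By Lemma 3, $w$ ends in the disc of the origin, and the first coordinate $a^*$ of the reading satisfies $D^*<(a^*)^3$. Since also $D^*\leq D_0$,

$$KD^*\leq\delta a^*,\qquad\text{where }\delta=KD_0^{2/3}\tag{5}$$

is as small as we wish.

Let $\zeta_0=(16^{-n},1)$, and let $\zeta_1,\dots,\zeta_L$ be the readings just after the successive crossings. Let $S_j=T^{\pm1}$ be the diagonal matrix of the $j$th crossing, and let $\Delta_j$ be its rectangle of arrival, $T\Delta$ or $\Delta$. By (5),

$$\zeta_j=S_j\zeta_{j-1}+e_j,\qquad\sum_j|e_j|\leq\delta a^*,\qquad\operatorname{dist}(\zeta_j,\Delta_j)\leq\delta a^*.\tag{6}$$

The last crossing enters mode $F$, and its test shows that the second coordinate of $\zeta_L$ is at least $1/4$. The first coordinate is at least $a^*/2$, by (5).

Define an exact sequence backward by $\bar\zeta_L=\zeta_L$ and $\bar\zeta_{j-1}=S_j^{-1}\bar\zeta_j$. We claim that, with tolerance $1/3$, the machine runs from each $\bar\zeta_j$, in the corresponding mode, to $\bar\zeta_L$ in mode $F$.

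Assume this for all indices $i\geq j$. Both coordinates of such a $\bar\zeta_i$ are less than 3. Their product is at least $a^*/8$, because $ab$ never increases along a run. So both are at least $a^*/24$. Dividing coordinate by coordinate, we have

$$\frac{\zeta_i}{\bar\zeta_i}-\frac{\zeta_{i-1}}{\bar\zeta_{i-1}}=\frac{e_i}{\bar\zeta_i}.$$

By (6), the ratios $\zeta_i/\bar\zeta_i$ are within $24\delta$ of 1 for all $i\geq j-1$. Again by (6), $\bar\zeta_j$ agrees with a point of $\Delta_j$ up to factors $1+O(\delta)$, with an absolute constant. For small $\delta$ these factors change the counters by less than $1/12$. So the step between $\bar\zeta_{j-1}$ and $\bar\zeta_j$ is an instruction with tolerance $1/3$, used forward or backward. Lemma 1 gives the claim for $j-1$, and hence for all indices.

Finally, define $\tilde\zeta_0=\zeta_0$ and $\tilde\zeta_j=S_j\tilde\zeta_{j-1}$. The ratio $\tilde\zeta_j/\bar\zeta_j=\zeta_0/\bar\zeta_0$ is within $24\delta$ of 1. So $\tilde\zeta_j$ also agrees with a point of $\Delta_j$ up to factors $1+O(\delta)$. The sequence $\tilde\zeta_j$ therefore connects $(I,n,0)$ to mode $F$ by instructions with tolerance $1/3$. By Lemma 1, $n\in H$. ∎

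**Remark.** Both $H$ and its complement are infinite, and the states $x(n)$ lie in order on a line segment. So in this economy accessibility is not definable in any o-minimal structure.

**Remark.** Condition (G) cannot be dropped from Theorem 3. Split money into $c-1$ perfect substitutes, available in equal amounts. Between states in which everyone holds these in equal amounts, accessibility is the same as before, and so is undecidable.

The construction uses four persons, two non-convex preferences, utilities that are only piecewise analytic, and some large trades. It leaves the following questions open.

**Question 1.** With two commodities, is accessibility decidable for three persons, or for classical semialgebraic economies?

**Question 2.** Does Theorem 4 hold with polynomial utilities, or when each barter must be carried out along a trade curve of the two partners?
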